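\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\fr}{\mathcal F}
\newcommand{\cn}{\mathcal N}
\newcommand{\cm}{\mathcal M}
\newcommand{\ca}{\mathcal A}
\newcommand{\cd}{\mathcal D}
\newcommand{\cu}{\mathcal U}
\newcommand{\crr}{\mathcal R}
\newcommand{\fri}{\mathfrak I}
\newcommand{\cc}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\idn}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Quantum Capacity of Compound Channels via Gaussian Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the quantum capacity formulas of Bjelakovi\'c, Boche,
and N\"otzel for memoryless compound channels with finite-dimensional input and
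output. The set of channels may be finite or infinite, and the users may be
uninformed, or one of them may know the channel. The proof rests on one
observation: the decoding error of a Gaussian random code is bounded by the
overlap between its channel output and that of an independent copy. H\"older's
inequality bounds this overlap, also when the two copies pass through different
channels. Infinite sets are reduced to finite ones by Cramer's rule. No typical
subspaces, Haar integrals, channel estimation, or representation theory are
needed, and the coding theorem for a single channel is obtained along the way.
\end{abstract}

\maketitle

\section{Introduction}

A memoryless quantum channel can carry entanglement at any rate below its
regularized coherent information, and at no higher rate. The formula goes back
to Lloyd \cite{lloyd}, its achievability to Shor \cite{shor} and Devetak
\cite{devetak}, and the upper bound to Barnum, Knill, and Nielsen \cite{bkn}.
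The codes in these works are tailored to one channel. In the compound model the
users know only a set $\fri$ that contains the channel, and a code has to serve
all its members. Bjelakovi\'c, Boche, and N\"otzel \cite{bbn08} found the
capacity for finite $\fri$, and for arbitrary $\fri$ when the decoder is told
the channel. They removed these restrictions in \cite{bbn09}.

This paper gives a simpler proof of their formulas. Let $\fri$ be any non-empty
set of channels between two finite-dimensional systems. Write $Q$, $Q_{ID}$, and
$Q_{IE}$ for its capacities with uninformed users, informed decoder, and
informed encoder. We prove the following.
\begin{enumerate}
\item The capacities with uninformed users and with informed decoder are
\[
Q(\fri)=Q_{ID}(\fri)=\lim_{l\to\infty}\frac1l\max_{\rho}\inf_{\cn\in\fri}
I_c(\rho,\cn^{\otimes l}).
\]
\item The capacity $Q_{IE}(\fri)$ is given by the same expression with maximum
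and infimum interchanged.
\end{enumerate}
These statements contain all the capacity theorems of \cite{bbn08}, and we prove
them for the subspace codes used there.

The idea is as follows. Apply every Kraus operator to every basis vector of a
code, and let $T$ be the matrix with these columns. The code is correctable if
the Gram matrix $T^*T$ acts almost trivially on the code index. For a Gaussian
random code the mean of $T^*T$ acts exactly trivially, so only the fluctuation
must be bounded. Let $T'$ belong to an independent code. Rotating the pair
$(T,T')$ by $45^\circ$ preserves its distribution and gives
\[
\E\|T^*T-\E\,T^*T\|_1\le 2\,\E\|T'^*T\|_1 .
\]
The norm on the right is the root fidelity of the unnormalized outputs of the
two codes. In words, a receiver who can tell two independent random codes apart
can also decode them. Since $T$ and $T'$ are independent, H\"older's inequality
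and the two averages $\E\,T^*T$ and $\E\,TT^*$ suffice to bound the right-hand
side. These averages are the states of the environment and of the output, and
the coherent information appears as the difference of their entropies.

\subsection{Related Work}

The closest work is \cite{bbn08,bbn09}, from which we keep the plan of coding
for finitely many channels first. Those papers extend the decoupling method of
Klesse \cite{klesse} and of Hayden, Horodecki, Winter, and Yard \cite{hhwy}. They
evaluate a Haar average of degree four in the encoder and truncate to typical
subspaces and typical Kraus operators. A common decoder is then obtained by
channel estimation or by removing the truncation. Finally, nets of channels and
a compound version of the Bennett--Shor--Smolin--Thapliyal lemma give general
sets and general input states. Here Lemma~\ref{lem:gauss} replaces the Haar
average and all the steps that involve typicality or estimation, and
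Lemma~\ref{lem:span} replaces the nets.

Other routes to compound coding theorems use state merging \cite{bbj}, a R\'enyi
decoupling theorem \cite{cw}, or Schur--Weyl duality \cite{rizzo}. For a single
known channel, Cheng \cite{cheng} and Can and Wilde \cite{canwilde} recently gave
direct analyses of Petz decoders, based on two-copy Haar averages and trace
inequalities from hypothesis testing. The works \cite{rizzo,cheng,canwilde} also
give second-order bounds, and the code ensemble of \cite{rizzo} depends on $\fri$
only through an input state and a rate. We do not pursue these refinements.

Several of our tools are borrowed. Gaussian quantum codes were studied by Hayden,
Shor, and Winter \cite{hsw}. Lemma~\ref{lem:recovery} is a version of the known
approximate Knill--Laflamme criterion \cite{kl,sw,klesse}, and its decoder is of
transpose-channel type \cite{bk,bdl}. Symmetrization followed by a rotation is a
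standard way of treating Gaussian quadratic forms in probability theory; see
\cite{ag}. The use of R\'enyi entropies in compound problems follows Mosonyi
\cite{mosonyi}. Lemma~\ref{lem:span} combines the dimension count from universal
compression \cite{jhhh} with the determinant argument for Auerbach bases, or
barycentric spanners \cite{ak}. To our knowledge, the new point is the use of the
rotation to bound a coding error by the overlap of two independent codes.

\subsection{Outline}

Section~\ref{sec:codes} defines codes and capacities. Section~\ref{sec:oneshot}
proves a one-shot bound for finitely many channels and is the core of the paper.
Section~\ref{sec:span} reduces an arbitrary set to polynomially many of its
members. Section~\ref{sec:direct} derives the direct parts, and
Section~\ref{sec:capacity} adds the standard converse and states the capacity
theorem.

\subsection{Notation and Conventions}

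Hilbert spaces are complex and finite-dimensional, with $d=\dim\hr$ and
$d'=\dim\kr$. Logarithms have base two. We write $\mathcal S(\hr)$ for the
states on $\hr$ and $\mathcal C(\hr,\kr)$ for the channels (completely positive
trace preserving maps) from $\hr$ to $\kr$. The maximally mixed states on a
subspace $\fr$ and on $\cc^k$ are $\pi_\fr$ and $\pi_k$. An isometry $u$ defines
the channel $\cu=u(\cdot)u^*$.

The Schatten norms are $\|X\|_p=(\tr|X|^p)^{1/p}$, where $|X|=(X^*X)^{1/2}$. We
use H\"older's inequality $\|XY\|_1\le\|X\|_q\|Y\|_p$ for $1/p+1/q=1$, and the
fact that the trace norms of the diagonal blocks of a matrix add up to at most
its trace norm \cite{bhatia}. For $1\le p\le2$ the function
$A\mapsto(\tr A^{p/2})^{1/p}$ is concave on $A\ge0$. Jensen's inequality
therefore gives, for a random matrix $X$,
\begin{equation}\label{jensen}
\E\|X\|_p\le\|(\E\,X^*X)^{1/2}\|_p\qquad(1\le p\le2).
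\end{equation}
We also need the Powers--St\o rmer inequality \cite{ps},
\begin{equation}\label{ps}
\|A-B\|_2^2\le\|A^2-B^2\|_1\qquad(A,B\ge0).
\end{equation}
(If $e$ is a unit eigenvector of $A-B$ with eigenvalue $\lambda$, then
$|\langle e,(A^2-B^2)e\rangle|=|\lambda|\langle e,(A+B)e\rangle\ge\lambda^2$.
Sum over an eigenbasis.)

Let $\psi$ be a purification of $\rho$. The entanglement fidelity of a channel
$\ca$ with Kraus operators $c_j$ is
\[
F_e(\rho,\ca)=\langle\psi,(\mathrm{id}\otimes\ca)(|\psi\rangle\langle\psi|)
\psi\rangle=\sum_j|\tr(\rho c_j)|^2 .
\]
It is linear in $\ca$ and convex in $\rho$. For a channel $\ca$ on $\cc^k$ put
$\err(\ca)=1-F_e(\pi_k,\ca)$. Since $\sum_j\|c_j\|_2^2=k$, we have
\begin{equation}\label{err}
k\,\err(\ca)=\sum_j\Big(\|c_j\|_2^2-\frac{|\tr c_j|^2}{k}\Big)
=\sum_j\min_{\lambda\in\cc}\|c_j-\lambda\idn_k\|_2^2 .
\end{equation}

Let $S$ be the von Neumann entropy and
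$S_\alpha(\omega)=(1-\alpha)^{-1}\log\tr\omega^\alpha$ the R\'enyi entropy. For
$\cn\in\mathcal C(\hr,\kr)$ put $\sigma=\cn(\rho)$ and
$\tau=(\mathrm{id}\otimes\cn)(|\psi\rangle\langle\psi|)$. The coherent
information and its R\'enyi version are
\[
I_c(\rho,\cn)=S(\sigma)-S(\tau),\qquad
I_t(\rho,\cn)=S_{1/(1-2t)}(\sigma)-S_{1/(1+2t)}(\tau)\quad(0<t<\tfrac12).
\]
The orders are chosen so that
\begin{equation}\label{It}
2^{-tI_t(\rho,\cn)}=\|\sqrt\sigma\|_q\,\|\sqrt\tau\|_p,\qquad
\text{where }\ \frac1p=\frac12+t,\quad\frac1q=\frac12-t .
\end{equation}
The quantity $I_t$ is additive under tensor products, and
$-\log(dd')\le I_t\le I_c\le\log d$. It is continuous on the compact set
$\mathcal S(\hr)\times\mathcal C(\hr,\kr)$ and increases to the continuous
function $I_c$ as $t\downarrow0$. By Dini's theorem this convergence is uniform.

\section{Codes and Capacity}\label{sec:codes}

Let $\fri\subset\mathcal C(\hr,\kr)$ be non-empty. We use the definitions of
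\cite{bbn08}. An $(l,k_l)$-\emph{code} consists of a subspace
$\fr_l\subset\hr^{\otimes l}$ of dimension $k_l$ and a recovery channel
$\crr^l\in\mathcal C(\kr^{\otimes l},\hr^{\otimes l})$. A rate $R\ge0$ is
\emph{achievable} if some sequence of codes satisfies
\[
\liminf_{l\to\infty}\frac1l\log k_l\ge R,\qquad
\lim_{l\to\infty}\inf_{\cn\in\fri}
F_e(\pi_{\fr_l},\crr^l\circ\cn^{\otimes l})=1 .
\]
The \emph{capacity} $Q(\fri)$ is the supremum of the achievable rates. If
$\crr^l$ may depend on $\cn$, we obtain $Q_{ID}(\fri)$. If instead $\fr_l$, but
not its dimension, may depend on $\cn$, we obtain $Q_{IE}(\fri)$. Rate zero is
always achievable, and $Q\le Q_{ID}$.

We abbreviate
\[
A_l=\max_{\rho\in\mathcal S(\hr^{\otimes l})}\inf_{\cn\in\fri}
I_c(\rho,\cn^{\otimes l}),\qquad
B_l=\inf_{\cn\in\fri}\max_{\rho\in\mathcal S(\hr^{\otimes l})}
I_c(\rho,\cn^{\otimes l}).
\]
The first maximum is attained because an infimum of continuous functions is
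upper semicontinuous.

\section{One-Shot Coding Result}\label{sec:oneshot}

Fix channels $\cm_1,\dots,\cm_N\in\mathcal C(\hr,\kr)$ and an integer
$1\le k\le d$. Choose Kraus operators $a_{i,1},\dots,a_{i,n}$ for $\cm_i$,
adding zeros so that $n$ is independent of $i$ and $n\ge d'$. Given linear maps
$v_1,\dots,v_N:\cc^k\to\hr$, form the block rows
\[
T_i=(a_{i,1}v_i,\dots,a_{i,n}v_i),\qquad
T=(T_1,\dots,T_N):(\cc^k)^{Nn}\to\kr .
\]
For uninformed users all $v_i$ will be equal. Allowing them to differ costs
nothing and covers the informed encoder.

The matrix $T^*T$ consists of the $k\times k$ blocks
$v_i^*a_{i,x}^*a_{j,y}v_j$. Call a matrix $G\ge0$ of the same format
\emph{ideal} if all its blocks are multiples of $\idn_k$ and, for each $i$, the
diagonal blocks with indices $(i,1),\dots,(i,n)$ add up to $\idn_k$. The first
lemma turns an almost ideal Gram matrix into a code.

\begin{lemma}\label{lem:recovery}
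Let $G$ be ideal, and let $v_i=u_i|v_i|$ be polar decompositions with isometries
$u_i:\cc^k\to\hr$. There is $\cd\in\mathcal C(\kr,\cc^k)$ with
\[
\sum_{i=1}^N\err(\cd\circ\cm_i\circ\cu_i)\le\frac4k\,\|T^*T-G\|_1 .
\]
\end{lemma}

\emph{Proof.} Put $\Delta=\|T^*T-G\|_1$, and let $\tilde T$ be the block row
built from the $u_i$ in place of the $v_i$. Using
$\sum_xa_{i,x}^*a_{i,x}=\idn$ and then (\ref{ps}), we get
\[
\|\tilde T-T\|_2^2=\sum_i\|u_i-v_i\|_2^2=\sum_i\big\|\idn_k-|v_i|\big\|_2^2
\le\sum_i\|v_i^*v_i-\idn_k\|_1\le\Delta .
\]
The last step holds because $v_i^*v_i-\idn_k$ is the sum of the diagonal blocks
of $T^*T-G$ with indices $(i,1),\dots,(i,n)$.

Since $kNn\ge d'$, the polar decomposition of $T$ provides an isometry
$W:\kr\to(\cc^k)^{Nn}$ with $WT=|T|$. By (\ref{ps}) again,
\begin{equation}\label{close}
\|W\tilde T-\sqrt G\|_2\le\|\tilde T-T\|_2+\big\||T|-\sqrt G\big\|_2
\le2\sqrt\Delta .
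\end{equation}
The blocks $w_s:\kr\to\cc^k$ of the column $W$ satisfy $\sum_sw_s^*w_s=\idn$, so
they are Kraus operators of a channel $\cd$. The blocks $w_sa_{i,x}u_i$ of
$W\tilde T$ are the Kraus operators of the channels $\cd\circ\cm_i\circ\cu_i$.
The blocks of $\sqrt G$ are multiples of $\idn_k$, because $G$ has the form
$g\otimes\idn_k$. Hence (\ref{err}) and (\ref{close}) give
$k\sum_i\err(\cd\circ\cm_i\circ\cu_i)\le\|W\tilde T-\sqrt G\|_2^2\le4\Delta$.
\hfill$\Box$

\medskip
Now we choose the $v_i$ at random. Identify $\hr$ with $\cc^d$, and let $z$ be a
$d\times k$ matrix with independent real standard Gaussian entries. For every
$d\times d$ matrix $X$,
\begin{equation}\label{moments}
\E\,z^*Xz=(\tr X)\idn_k,\qquad \E\,zz^*=k\idn_\hr .
\end{equation}
These are the only averages we have to compute.

\begin{lemma}\label{lem:gauss}
Let $\rho_1,\dots,\rho_N\in\mathcal S(\hr)$, $0<t<\frac12$, and
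$I=\min_iI_t(\rho_i,\cm_i)$. Put $v_i=\sqrt{\rho_i}\,z$. Then $G=\E\,T^*T$ is
ideal and
\[
\E\|T^*T-G\|_1\le2N^2k^{1+t}\,2^{-tI}.
\]
\end{lemma}

\emph{Proof.} By (\ref{moments}), the blocks of $G$ are
$\tr(\sqrt{\rho_i}\,a_{i,x}^*a_{j,y}\sqrt{\rho_j})\idn_k$, so $G$ is ideal.
Moreover,
\begin{equation}\label{marginals}
\E\,T_iT_i^*=k\sigma_i,\qquad\E\,T_i^*T_i=\tau_i\otimes\idn_k ,
\end{equation}
where $\sigma_i=\cm_i(\rho_i)$ and $(\tau_i)_{xy}=\tr(\rho_ia_{i,x}^*a_{i,y})$.
If $\psi$ purifies $\rho_i$, then $\tau_i$ is the Gram matrix of the vectors
$(\idn\otimes a_{i,x})\psi$. It therefore has the same non-zero eigenvalues as
$(\mathrm{id}\otimes\cm_i)(|\psi\rangle\langle\psi|)$, and (\ref{It}) reads
$\|\sqrt{\sigma_i}\|_q\|\sqrt{\tau_i}\|_p=2^{-tI_t(\rho_i,\cm_i)}\le2^{-tI}$.

Let $T'$ be built from an independent copy $z'$ of $z$, and put
$T_\pm=(T\pm T')/\sqrt2$. Then
\[
T^*T-T'^*T'=T_+^*T_-+T_-^*T_+ .
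\]
The matrices $(z\pm z')/\sqrt2$ are again independent and standard Gaussian, and
$T$ is linear in $z$. So $(T_+,T_-)$ has the same distribution as $(T,T')$.
Convexity of the norm and the triangle inequality over blocks give
\begin{equation}\label{sym}
\E\|T^*T-G\|_1\le\E\|T^*T-T'^*T'\|_1\le2\,\E\|T'^*T\|_1
\le2\sum_{i,j=1}^Nm_{ij},
\end{equation}
where $m_{ij}=\E\|(T_j')^*T_i\|_1$.

To bound $m_{ij}$, we average first over $z'$, using (\ref{jensen}) with
exponent $1$ and (\ref{marginals}). Then we apply H\"older's inequality, and
average over $z$ using (\ref{jensen}) with exponent $p$ and (\ref{marginals}):
\[
m_{ij}\le\sqrt k\;\E\|\sqrt{\sigma_j}\,T_i\|_1
\le\sqrt k\,\|\sqrt{\sigma_j}\|_q\;\E\|T_i\|_p
\le k^{\frac12+\frac1p}\,\|\sqrt{\sigma_j}\|_q\|\sqrt{\tau_i}\|_p .
\]
This bound pairs the output of one channel with the environment of another. But
taking adjoints and exchanging $z$ with $z'$ shows that $m_{ij}=m_{ji}$. Hence
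\[
m_{ij}=\sqrt{m_{ij}m_{ji}}\le k^{1+t}
\Big(\|\sqrt{\sigma_i}\|_q\|\sqrt{\tau_i}\|_p\,
\|\sqrt{\sigma_j}\|_q\|\sqrt{\tau_j}\|_p\Big)^{1/2}\le k^{1+t}\,2^{-tI}.
\]
Insert this into (\ref{sym}). \hfill$\Box$

\begin{theorem}[One-Shot Bound]\label{thm:oneshot}
Let $\cm_i\in\mathcal C(\hr,\kr)$ and $\rho_i\in\mathcal S(\hr)$ for
$i=1,\dots,N$. Let $1\le k\le d$, $0<t<\frac12$, and
$I=\min_iI_t(\rho_i,\cm_i)$. There are isometries $u_i:\cc^k\to\hr$, with
$u_i=u_j$ whenever $\rho_i=\rho_j$, and one channel
$\cd\in\mathcal C(\kr,\cc^k)$ such that
\[
\sum_{i=1}^N\err(\cd\circ\cm_i\circ\cu_i)\le8N^2\big(k\,2^{-I}\big)^t .
\]
\end{theorem}

\emph{Proof.} In Lemma~\ref{lem:gauss}, fix a value of $z$ for which
$\|T^*T-G\|_1$ is at most its mean. Apply Lemma~\ref{lem:recovery}, choosing the
same polar decomposition for equal $v_i$. \hfill$\Box$

\section{Finite Spanning Sets of Channels}\label{sec:span}

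The error of a code is an affine function of $\cn^{\otimes l}$, and these maps
span a space of only polynomial dimension. This makes it unnecessary to
approximate $\fri$. Put $D=(dd')^2$.

\begin{lemma}\label{lem:span}
For every non-empty $\fri\subset\mathcal C(\hr,\kr)$ and every $l$ there are
$\cn_1,\dots,\cn_N\in\fri$, with $N\le(l+1)^D$, such that all channels $\cu$
from $\cc^k$ to $\hr^{\otimes l}$ and $\cd$ from $\kr^{\otimes l}$ to $\cc^k$
satisfy
\[
\sup_{\cn\in\fri}\err(\cd\circ\cn^{\otimes l}\circ\cu)
\le2\sum_{i=1}^N\err(\cd\circ\cn_i^{\otimes l}\circ\cu).
\]
\end{lemma}

\emph{Proof.} Channels lie in the real $D$-dimensional space of
Hermiticity-preserving maps. Expanding $\cn$ in a basis writes $\cn^{\otimes l}$
as a combination of fixed maps, one for each monomial of degree $l$ in the $D$
coordinates. So the real span $V$ of the bounded set
$\{\cn^{\otimes l}:\cn\in\fri\}$ has dimension $N\le(l+1)^D$.

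Fix a basis of $V$, and choose $\cn_1,\dots,\cn_N\in\fri$ for which
$|\det(\cn_1^{\otimes l},\dots,\cn_N^{\otimes l})|$ is at least half of its
supremum. This supremum is positive and finite. By Cramer's rule, every
$\cn\in\fri$ satisfies $\cn^{\otimes l}=\sum_i\gamma_i\cn_i^{\otimes l}$ with
real $|\gamma_i|\le2$. Taking traces gives $\sum_i\gamma_i=1$. The error for
$\cn$ is therefore the same linear combination of the errors for the $\cn_i$,
and these are non-negative. \hfill$\Box$

\section{Direct Part of the Coding Theorem}\label{sec:direct}

\subsection{Uninformed Users}

\begin{theorem}[Direct Part: Uninformed Users]\label{thm:direct}
For every non-empty $\fri\subset\mathcal C(\hr,\kr)$ and every $m$ we have
$Q(\fri)\ge A_m/m$.
\end{theorem}

\emph{Proof.} We may assume $A_m>0$. Let $0<R<A_m/m$, and let $\rho$ attain the
maximum in $A_m$. Since $I_t\to I_c$ uniformly, there are $t\in(0,\frac12)$ and
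$\delta>0$ with $I_t(\rho,\cn^{\otimes m})\ge m(R+\delta)$ for all $\cn\in\fri$.
Write $l=mb+r$ with $0\le r<m$, and put
$\rho^{(l)}=\rho^{\otimes b}\otimes\pi_d^{\otimes r}$. By additivity,
\begin{equation}\label{block}
I_t(\rho^{(l)},\cn^{\otimes l})\ge l(R+\delta)-C\qquad(\cn\in\fri),
\end{equation}
where $C=m(R+\delta+\log(dd'))$ does not depend on $l$.

Let $k_l=\lfloor2^{lR}\rfloor$, which is at most $d^l$ because $R<\log d$. Take
$\cn_1,\dots,\cn_N$ from Lemma~\ref{lem:span}. Apply Theorem~\ref{thm:oneshot} to
the channels $\cn_i^{\otimes l}$, all with the input state $\rho^{(l)}$. We
obtain one isometry $u$ and one channel $\cd$ with
\[
\sup_{\cn\in\fri}\err(\cd\circ\cn^{\otimes l}\circ\cu)
\le16\,(l+1)^{2D}\,2^{-t(l\delta-C)}\longrightarrow0 .
\]
Set $\fr_l=u(\cc^{k_l})$ and $\crr^l=\cu\circ\cd$. Then
$F_e(\pi_{\fr_l},\crr^l\circ\cn^{\otimes l})
=1-\err(\cd\circ\cn^{\otimes l}\circ\cu)$, so $R$ is achievable. \hfill$\Box$

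\subsection{Informed Encoder}

The same argument applies when the input state depends on the channel. The only
additional task is to tell the decoder into which subspace it should recover.

\begin{theorem}[Direct Part: Informed Encoder]\label{thm:ie}
For every non-empty $\fri\subset\mathcal C(\hr,\kr)$ and every $m$ we have
$Q_{IE}(\fri)\ge B_m/m$.
\end{theorem}

\emph{Proof.} We may assume $B_m>0$. Choose $R,\delta>0$ with $R+2\delta<B_m/m$.
The function $I_c$ is uniformly continuous and the state space is compact. So
there are finitely many states $\rho_1,\dots,\rho_J$ on $\hr^{\otimes m}$ and a
partition of $\fri$ into non-empty sets $\fri_1,\dots,\fri_J$ such that
$I_c(\rho_j,\cn^{\otimes m})\ge m(R+2\delta)$ for $\cn\in\fri_j$. For small $t$,
(\ref{block}) then holds for each $\fri_j$ with the state $\rho_j^{(l)}$.

Let $k_l=\lfloor2^{lR}\rfloor$ and $k=Jk_l$, so that $k\le d^l$ for large $l$.
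Apply Lemma~\ref{lem:span} to each $\fri_j$, and Theorem~\ref{thm:oneshot} to all
the resulting channels together, with input $\rho_j^{(l)}$ for those from
$\fri_j$. We obtain isometries $u_1,\dots,u_J$ on $\cc^k$ and one channel $\cd$
with
\[
\err(\cd\circ\cn^{\otimes l}\circ\cu_j)\le
\eps_l:=16J^{2+t}(l+1)^{2D}\,2^{-t(l\delta-C)}\qquad(\cn\in\fri_j).
\]
Split $\cc^k$ into orthogonal subspaces $E_1,\dots,E_J$ of dimension $k_l$, with
projections $e_j$. For $\cn\in\fri_j$ the encoder uses the subspace $u_jE_j$.
The recovery channel is
\[
\crr^l=\sum_{h=1}^Ju_he_h\,\cd(\cdot)\,e_hu_h^* .
\]
Let $\cn\in\fri_j$ and $\ca=\cd\circ\cn^{\otimes l}\circ\cu_j$. Keeping only the
term $h=j$ gives
\[
F_e(\pi_{u_jE_j},\crr^l\circ\cn^{\otimes l})\ge F_e(\pi_{E_j},\ca)
\ge1-J\eps_l .
\]
The last step follows from convexity of $F_e$, since
$\pi_k=\frac1J\sum_h\pi_{E_h}$ and $F_e\le1$. As $\eps_l\to0$, the rate $R$ is
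achievable. \hfill$\Box$

\section{Converse Part and Capacity Formulas}\label{sec:capacity}

The converse is the usual one \cite{bkn}; we include it for completeness.

\begin{lemma}\label{lem:converse}
Let $\cn\in\mathcal C(\hr,\kr)$, let $\fr\subset\hr^{\otimes l}$ have dimension
$k$, and let $\crr\in\mathcal C(\kr^{\otimes l},\hr^{\otimes l})$. If
$F_e(\pi_\fr,\crr\circ\cn^{\otimes l})\ge1-\eps$, then
\[
\log k\le I_c(\pi_\fr,\cn^{\otimes l})+2+4\eps l\log d .
\]
\end{lemma}

\emph{Proof.} We use three textbook facts \cite{nc}. Coherent information cannot
increase when a channel is applied to the output. A bipartite state satisfies
$S(\omega_{12})\ge S(\omega_1)-S(\omega_2)$ (Araki--Lieb). A state on a space of
dimension $M$ whose fidelity with a pure state is at least $1-\eps$ has entropy
at most $1+\eps\log M$ (Fano).

Let $\psi\in\hr^{\otimes l}\otimes\hr^{\otimes l}$ purify $\pi_\fr$, and put
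$\omega_{12}=(\mathrm{id}\otimes(\crr\circ\cn^{\otimes l}))
(|\psi\rangle\langle\psi|)$. Then $S(\omega_1)=\log k$, and the three facts give
in turn
\[
I_c(\pi_\fr,\cn^{\otimes l})\ge S(\omega_2)-S(\omega_{12})
\ge\log k-2S(\omega_{12})\ge\log k-2(1+2\eps l\log d).
\]
\hfill$\Box$

\begin{theorem}[Capacity of Compound Channels]\label{thm:main}
Let $\hr$ and $\kr$ be finite-dimensional, and let
$\fri\subset\mathcal C(\hr,\kr)$ be any non-empty set. The following limits
exist, and
\begin{align*}
Q(\fri)=Q_{ID}(\fri)&=\lim_{l\to\infty}\frac1l
\max_{\rho\in\mathcal S(\hr^{\otimes l})}\inf_{\cn\in\fri}
I_c(\rho,\cn^{\otimes l}),\\
Q_{IE}(\fri)&=\lim_{l\to\infty}\frac1l\inf_{\cn\in\fri}
\max_{\rho\in\mathcal S(\hr^{\otimes l})}I_c(\rho,\cn^{\otimes l}).
\end{align*}
\end{theorem}

\emph{Proof.} Consider an $(l,k_l)$-code whose fidelity is at least $1-\eps$ for
all $\cn\in\fri$, and apply Lemma~\ref{lem:converse} to each $\cn$. With an
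informed decoder the subspace does not depend on $\cn$, so
$\log k_l\le A_l+2+4\eps l\log d$. With an informed encoder the same bound holds
with $B_l$ in place of $A_l$. Together with Theorems~\ref{thm:direct} and
\ref{thm:ie} this gives
\[
\sup_m\frac{A_m}m\le Q(\fri)\le Q_{ID}(\fri)\le\liminf_{l\to\infty}\frac{A_l}l,
\qquad
\sup_m\frac{B_m}m\le Q_{IE}(\fri)\le\liminf_{l\to\infty}\frac{B_l}l .
\]
In each chain the left end is at least the corresponding limit superior. So the
limits exist and equality holds throughout. \hfill$\Box$

\medskip
The remaining statements of \cite{bbn08} for finite sets follow at once.

\begin{corollary}[Finite Sets and Averaged Channels]
Let $\fri=\{\cn_1,\dots,\cn_N\}\subset\mathcal C(\hr,\kr)$. Then
$Q_{IE}(\fri)=\min_iQ(\{\cn_i\})$. Moreover, for any weights $\lambda_i>0$ with
$\sum_i\lambda_i=1$, the averaged channel
$(\sum_i\lambda_i\cn_i^{\otimes l})_{l\ge1}$ has capacity $Q(\fri)$, whether or
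not the decoder is told $i$.
\end{corollary}

\emph{Proof.} For the first claim, apply Theorem~\ref{thm:main} to $\fri$ and to
each $\{\cn_i\}$, and exchange the limit with the finite minimum. For the second,
the error of a code on the averaged channel is $\sum_i\lambda_i\eps_i$, where
$\eps_i$ is its error on $\cn_i^{\otimes l}$. This tends to zero exactly when
$\max_i\eps_i$ does. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{lloyd} S. Lloyd, Capacity of the noisy quantum channel,
Phys. Rev. A \textbf{55}, 1613 (1997).

\bibitem{shor} P. W. Shor, The quantum channel capacity and coherent
information, lecture at the MSRI Workshop on Quantum Computation (2002).

\bibitem{devetak} I. Devetak, The private classical capacity and quantum capacity
of a quantum channel, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{bkn} H. Barnum, E. Knill, and M. A. Nielsen, On quantum fidelities and
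channel capacities, IEEE Trans. Inf. Theory \textbf{46}, 1317 (2000).

\bibitem{bbn08} I. Bjelakovi\'c, H. Boche, and J. N\"otzel, On quantum capacity
of compound channels, arXiv:0808.1007.

\bibitem{bbn09} I. Bjelakovi\'c, H. Boche, and J. N\"otzel, Entanglement
transmission and generation under channel uncertainty: Universal quantum channel
coding, Commun. Math. Phys. \textbf{292}, 55 (2009), arXiv:0811.4588.

\bibitem{klesse} R. Klesse, Approximate quantum error correction, random codes,
and quantum channel capacity, arXiv:quant-ph/0701102.

\bibitem{hhwy} P. Hayden, M. Horodecki, A. Winter, and J. Yard, A decoupling
approach to the quantum capacity, arXiv:quant-ph/0702005.

\bibitem{bbj} I. Bjelakovi\'c, H. Boche, and G. Jan{\ss}en, Universal quantum
state merging, arXiv:1106.2850.

\bibitem{cw} P. Colomer and A. Winter, Decoupling by local random unitaries
without simultaneous smoothing, and applications to multi-user quantum
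information tasks, arXiv:2304.12114.

\bibitem{rizzo} J. Rizzo, F. Girardi, L. Lami, J. Eisert, and L. Leone, Universal
quantum coding, arXiv:2609.38038.

\bibitem{cheng} H.-C. Cheng, Quantum communication: a discrimination approach,
arXiv:2610.40358.

\bibitem{canwilde} M. Can and M. M. Wilde, One-shot entanglement generation and
distillation via Petz recovery and binary hypothesis testing, arXiv:2610.31501.

\bibitem{hsw} P. Hayden, P. W. Shor, and A. Winter, Random quantum codes from
Gaussian ensembles and an uncertainty relation, arXiv:0712.0975.

\bibitem{kl} E. Knill and R. Laflamme, Theory of quantum error-correcting codes,
Phys. Rev. A \textbf{55}, 900 (1997).

\bibitem{sw} B. Schumacher and M. D. Westmoreland, Approximate quantum error
correction, Quantum Inf. Process. \textbf{1}, 5 (2002).

\bibitem{bk} H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal
quantum and classical fidelity, J. Math. Phys. \textbf{43}, 2097 (2002).

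\bibitem{bdl} S. Beigi, N. Datta, and F. Leditzky, Decoding quantum information
via the Petz recovery map, arXiv:1504.04449.

\bibitem{ag} M. A. Arcones and E. Gin\'e, On decoupling, series expansions, and
tail behavior of chaos processes, J. Theoret. Probab. \textbf{6}, 101 (1993).

\bibitem{mosonyi} M. Mosonyi, Coding theorems for compound problems via quantum
R\'enyi divergences, arXiv:1310.7525.

\bibitem{jhhh} R. Jozsa, M. Horodecki, P. Horodecki, and R. Horodecki, Universal
quantum information compression, Phys. Rev. Lett. \textbf{81}, 1714 (1998).

\bibitem{ak} B. Awerbuch and R. Kleinberg, Online linear optimization and
adaptive routing, J. Comput. Syst. Sci. \textbf{74}, 97 (2008).

\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).

\bibitem{ps} R. T. Powers and E. St\o rmer, Free states of the canonical
anticommutation relations, Commun. Math. Phys. \textbf{16}, 1 (1970).

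\bibitem{nc} M. A. Nielsen and I. L. Chuang, \emph{Quantum Computation and
Quantum Information} (Cambridge University Press, 2000).

\end{thebibliography}

\end{document}
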